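# On What Goodness-of-Fit Tests Can Detect in Identified Missing Data Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical models of missing data can have testable implications, but tests have been designed one model class at a time, each against a particular supermodel. We treat every missing data DAG without hidden variables whose full law is identified, allowing edges from proxies to missingness indicators. We assume finite state spaces, positive laws, and an unrestricted target law. First, we give a recursion that recovers the full law and yields all testable implications of such a model. Second, we determine which alternatives these implications detect. An alternative may contain self-censoring, colluders, and hidden variables, and need not contain the null model. When each substantive variable has at least three values, a polynomial-time graphical criterion separates two cases: either the null model fits every law of the alternative, or a likelihood-ratio test is consistent against almost every such law.

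## 1 Introduction

Inference from incomplete data rests on assumptions about why values are missing. Missing data DAGs, or m-DAGs, express these assumptions graphically (Mohan et al., 2013; Bhattacharya et al., 2019). Some assumptions cannot be checked. For instance, every observed table has a missing-at-random (MAR) explanation (Gill et al., 1997). Others can, and Mohan and Pearl (2014) gave sufficient conditions for testability.

Nabi and Bhattacharya (2023) developed goodness-of-fit tests for three classes: sequential MAR models, and sequential and block-parallel missing-not-at-random (MNAR) models. They embed each class in one of two saturated models, the permutation model (Robins, 1997) or the no self-censoring model (Shpitser, 2016; Sadinle and Reiter, 2017).

Two questions remain. Many m-DAGs lie in neither supermodel, so what should be tested for them? And since a saturated supermodel cannot itself be checked, what does a good fit mean when the supermodel is wrong?

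We answer both questions for finite state spaces, positive laws, and an unrestricted target law. Null models have no hidden variables.

1. We construct a saturated, identified supermodel for every m-DAG without self-censoring or colluders, including those with proxy edges. This gives all testable implications of every m-DAG with an identified full law (Theorem 1).
2. For variables with at least three values, we characterize the alternative graphs that these implications cannot detect. Every other alternative is detected at almost all parameter values (Theorem 2).

In particular, under these assumptions and outside a null set of parameters, a sequential MAR model fits the observed law only if it is true.

Nabi et al. (2020) characterized full law identification by an embedding in the no self-censoring model. That embedding fails with proxy edges, and Theorem 1 extends their criterion to this case. Guo and Nabi (2026) give a procedure for identifying weights in m-DAGs. Saki and Faghihi (2026) prove that, for finite tables and an unrestricted target law, permutation models are the only saturated m-DAG models with an identified target law. Wang et al. (2026) compare particular two-wave models using Vuong tests. We are not aware of an earlier criterion for inclusion between the observed data models considered here.

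Proofs are in the appendix.

## 2 Notations and Preliminaries

Let $V=\{1,\dots,K\}$. Variable $X_k$ has $d_k\ge2$ values and a missingness indicator $R_k$. Its proxy $X_k^*$ equals $X_k$ if $R_k=1$ and "?" otherwise. The *target law* $p(x)$ is unrestricted, and $\mu(r\mid x)$ is the *mechanism*. Their product is the *full law*, and the law of $(R,X^*)$ is the *observed law*. Laws and nondeterministic kernels are strictly positive unless stated otherwise.

**Null graphs.** In an m-DAG $\mathcal H$, an indicator may have substantive variables, proxies, and other indicators as parents. We use the following terms.

- $j\in\mathrm{pa}(k)$ if $R_j\to R_k$ or $X_j^*\to R_k$. Children $\mathrm{ch}(k)$, ancestors $\mathrm{an}(k)$, and adjacency always refer to this DAG on $V$. We take $k\in\mathrm{an}(k)$ and number $V$ topologically.
- $k$ *reads* $j$ if $X_j\to R_k$ or $X_j^*\to R_k$.
- An edge $X_j\to R_k$ is *self-censoring* if $j=k$. It forms a *colluder* if $j\in\mathrm{pa}(k)$.

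The mechanism factorizes into propensity scores $\pi_k$, each the probability of $R_k=1$ given its parents. Let $\mathcal M(\mathcal H)$ be the resulting set of observed laws. A law *fits* $\mathcal H$ if its observed law belongs to this set.

**Alternative graphs.** An alternative $\mathcal G$ is any DAG on $X,R,X^*$ and hidden variables $U$ in which proxies have their usual two parents and no edge enters $X$ from outside $X$. Each hidden variable has a fixed finite state space with at least two values. Hidden variables may have parents, including members of $X$. The parameters of $\mathcal G$ are the target law and the kernels of $U$ and $R$. "Almost every" refers to Lebesgue measure on these parameters.

We use the following theorem of Meek (1995). In a discrete DAG model whose variables each have at least two values, almost every parameter value gives a law whose conditional independences are exactly the d-separations.

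## 3 Testable Implications of Identified Models

Consider the graph with edges $X_1^*\to R_2$, $X_3\to R_2$, and $X_2\to R_3$. The first edge takes it outside the no self-censoring model. The other two take it outside every permutation model. We now build a supermodel that covers such graphs.

For a set $S$ of missing coordinates, let $q_S(x)$ be the full-data mass of that pattern, and let $P_S(x_{-S})=\sum_{x_S}q_S(x)$ be its observed mass. Write $\pi_m^S(x)$ for the propensity of $R_m$ in pattern $S$, and put $o_m^S=(1-\pi_m^S)/\pi_m^S$. Both depend on $S$ only through $S\cap\mathrm{pa}(m)$.

**Algorithm 1.** Given a positive observed law $P$, run $\mathrm{Visit}(\emptyset)$, where $\mathrm{Visit}(S)$ has three steps.

1. If $S=\emptyset$, set $q_S=P_S$. Otherwise put $k=\max S$ and $T=S\setminus\{k\}$, and compute
$$
w_S=q_T\,(o_k^T)^{\mathbb I[T\not\subseteq\mathrm{pa}(k)]}\,
\frac{\prod_{m\in\mathrm{ch}(k):\,S\not\subseteq\mathrm{pa}(m)}\pi_m^S}{\prod_{m\in\mathrm{ch}(k)}\pi_m^T},
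\qquad
\theta_S=\frac{P_S}{\sum_{x_S}w_S},
\qquad q_S=\theta_Sw_S .
$$
2. Run $\mathrm{Visit}(S\cup\{m\})$ for each $m$ larger than all members of $S$, in decreasing order of $m$.
3. If $S\ne\emptyset$ and $T\subseteq\mathrm{pa}(k)$, set
$$o_k^T=\theta_S\Big/\prod_{m:\,S\subseteq\mathrm{pa}(m)}\pi_m^S .$$

The output is the full law $\Phi(P)=(q_S)_{S\subseteq V}$.

**Theorem 1.** *For finite state spaces and an unrestricted target law, the positive full laws of $\mathcal H$ are identified if and only if $\mathcal H$ has neither self-censoring nor colluders. In that case:*

*(a) $\Phi$ is a rational map defined at every positive $P$, and $\Phi(P)$ is a positive full law with observed law $P$.*

*(b) $P\in\mathcal M(\mathcal H)$ if and only if $\Phi(P)$ factorizes according to $\mathcal H$.*

*(c) $\mathcal M(\mathcal H)$ is a smooth, relatively closed submanifold of the open simplex, of codimension*
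$$\kappa=\prod_k(d_k+1)-\prod_kd_k-\sum_k n_k,$$
*where $n_k$ is the number of possible configurations of the parents of $R_k$.*

We call such a graph *identified*. The range of $\Phi$ is a saturated, identified supermodel of it. By (b), equality constraints exhaust its testable implications on positive tables.

By (c) and Wilks's theorem, the likelihood-ratio statistic against the unrestricted multinomial is asymptotically $\chi^2_\kappa$ under the null. The test is consistent at every positive law outside $\mathcal M(\mathcal H)$. For binary variables, the example above has $\kappa=27-8-9=10$.

## 4 Alternatives That Goodness-of-Fit Tests Can Detect

Fix an identified null $\mathcal H$ and an alternative $\mathcal G$. Form a DAG $\mathcal D$ from $\mathcal G$ by replacing each edge $X_j^*\to W$ with $X_j\to W\leftarrow R_j$, then deleting the proxies and the edges within $X$.

We say that $X_j$ *influences* $k$ if $X_j$ is d-connected to $R_k$ in $\mathcal D$ given $R_{\mathrm{pa}(k)}$ and $X_{-j}$. A pair $(j,k)$ is *concealed* in either of two cases:

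- $j=k$ and $X_k$ influences $k$.
- $j\in\mathrm{pa}(k)$, and $X_j$ still influences $k$ after we delete the edges out of $X_j$ that are absent from $\mathcal G$.

Concealed pairs are the self-censoring edges and colluders that appear when a mechanism of $\mathcal G$ is factorized along $\mathcal H$. Let
$$A=\bigcup_{(j,k)\text{ concealed}}\mathrm{an}(k).$$

Consider four conditions. Reading, adjacency, and ancestry refer to $\mathcal H$.

- **(C1)** Each $R_k$ is d-separated in $\mathcal D$ from the indicators of its nonparent nondescendants, given $R_{\mathrm{pa}(k)}$ and $X$. If $X_j$ influences $k\ne j$, then $k$ reads $j$.
- **(C2)** Any two members of $A$ are adjacent.
- **(C3)** If $a\in A$ and $X_a$ influences $w\ne a$, then $w$ is adjacent to $a$.
- **(C4)** For every concealed pair $(j,k)$, each $a\in\mathrm{an}(k)$ reads every $l\ne a$, except possibly $l=j$ when $j\in\mathrm{pa}(a)$.

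Checking these conditions takes $O(K^2)$ d-separation queries.

**Theorem 2.** *Let $\mathcal H$ be an identified m-DAG without hidden variables, and let $\mathcal G$ be any alternative. Suppose that the target law is unrestricted and that each $X_k$ has finitely many values, at least three.*

*(a) If (C1)–(C4) hold, every positive law of $\mathcal G$ fits $\mathcal H$. Moreover, Algorithm 1 recovers the true joint law of $X_{V\setminus A}$.*

*(b) If any of the conditions fails, almost every law of $\mathcal G$ fails to fit $\mathcal H$.*

In case (a), no test of $\mathcal H$ has power above its level against $\mathcal G$, at any sample size. In case (b), the test of Section 3 is consistent almost everywhere. That test does not depend on $\mathcal G$.

**Corollary 1.** *Under the assumptions of Theorem 2, suppose that no $k$ with $\mathrm{pa}(k)=\emptyset$ reads all the other variables. Then, outside a null set of parameters of $\mathcal G$, a law fits $\mathcal H$ only if its full law factorizes according to $\mathcal H$.*

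We apply these results to the three classes of Nabi and Bhattacharya (2023), with $K\ge2$.

### 4.1 Sequential MAR models

Each indicator depends only on earlier proxies. The first reads nothing, and all others have it as a parent, so Corollary 1 applies. Every graphical departure from sequential MAR is detected almost everywhere, even when it lies outside the permutation model.

### 4.2 Sequential MNAR models

Each indicator depends on earlier indicators and later variables. By (C1) and (C4), the second member of a concealed pair must read all other variables. This leaves only the pair $(1,1)$. Thus self-censoring of $X_1$ is the only departure that can escape detection. Outside a null set, a good fit guarantees correct recovery of $p(X_2,\dots,X_K)$.

Hidden variables can change what escapes. For $K=3$, the alternative with edges $X_1\to R_1$ and $R_2\leftarrow U\to R_3$ is undetectable. The alternative $X_1\to R_1\leftarrow U\to R_2$ is detected, because $X_1$ now influences $2$.

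### 4.3 Block-parallel MNAR models

Each indicator reads all other variables, and no two indicators are adjacent. By (C2), at most one variable can self-censor undetected. By (C3), that variable must influence no other indicator. Hence $X_1\to R_1$ and $X_2\to R_2$ are each undetectable alone, but are detected together.

**Remark 1.** The exception in (C4) is needed. Let $\mathcal H$ have parent sets $\{X_2,X_3\}$ for $R_1$, $\{R_1,X_3\}$ for $R_2$, and $\{X_1^*,X_2^*\}$ for $R_3$. The alternative whose only missingness edge is $X_1\to R_3$ is undetectable. The alternative with only $X_2\to R_3$ is detected.

**Remark 2.** "Almost every" includes the choice of target law. If the variables are mutually independent and each indicator depends only on its own variable, the observed law cannot be told apart from missingness completely at random.

## 5 Conclusions

For identified m-DAGs with an unrestricted target law, we have found all restrictions on positive observed tables. For variables with at least three values, we have also determined which graphical alternatives violate them. An alternative escapes only if its departures lie within an initial, completely connected group of indicators that read nearly everything.

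Theorem 1 and Theorem 2(a) also hold for binary variables. Our proof of Theorem 2(b) uses a third value, and we leave its binary version open. We do not treat null graphs with colluders or hidden variables, and we give no finite-sample power bounds.

## References

- Bhattacharya, R., Nabi, R., Shpitser, I., and Robins, J. M. (2019). Identification in missing data models represented by directed acyclic graphs. *UAI*.
- Gill, R. D., van der Laan, M. J., and Robins, J. M. (1997). Coarsening at random: characterizations, conjectures, counter-examples. *First Seattle Symposium in Biostatistics*.
- Guo, A. and Nabi, R. (2026). Weighting-based identification and estimation in graphical models of missing data. arXiv:2602.10969.
- Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.
- Mohan, K. and Pearl, J. (2014). On the testability of models with missing data. *AISTATS*.
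- Mohan, K., Pearl, J., and Tian, J. (2013). Graphical models for inference with missing data. *NeurIPS*.
- Nabi, R. and Bhattacharya, R. (2023). On testability and goodness of fit tests in missing data models. *UAI*. arXiv:2203.00132.
- Nabi, R., Bhattacharya, R., and Shpitser, I. (2020). Full law identification in graphical models of missing data: completeness results. *ICML*.
- Robins, J. M. (1997). Non-response models for the analysis of non-monotone non-ignorable missing data. *Statistics in Medicine*.
- Sadinle, M. and Reiter, J. P. (2017). Itemwise conditionally independent nonresponse modelling for incomplete multivariate data. *Biometrika*.
- Saki, A. and Faghihi, U. (2026). The permutation model for finite missing-data tables. arXiv:2612.04829.
- Shpitser, I. (2016). Consistent estimation of functions of data missing non-monotonically and not at random. *NeurIPS*.
- Wang, Y., Liu, Y., and Luo, S. (2026). Selecting among missingness models for sequential outcomes with nonignorable nonresponse. arXiv:2608.09026.

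# Appendix

## A Preliminaries

A *slot* is a pair $(k,h)$, where $h$ is a value of $R_{\mathrm{pa}(k)}$. Its value under a positive measure $\nu$ on $\{0,1\}^V$ is $\nu(R_k=1\mid R_{\mathrm{pa}(k)}=h)$. The *zero slot* of $k$ has $h=0$.

When $j\in\mathrm{pa}(k)$ and $h_j=0$, say that $X_j$ *acts on* $(k,h)$ if $(j,k)$ is concealed. Otherwise, say that it acts on $(k,h)$ if it influences $k$.

We will label the values of each variable with types 0 and 1, and use kernels of $\mathcal G$ that depend on values only through their types. Let $\mu_J$ be the law of $R$ when exactly the variables in $J$ have type 1.

**Lemma 1.** *(a) If $X_j$ does not act on a slot, then for every mechanism of $\mathcal G$ the value of that slot under $\mu(\cdot\mid x)$ is free of $x_j$. (b) There are positive kernels such that, for every $J$, the laws $\mu_\emptyset$ and $\mu_J$ differ at each slot on which some member of $J$ acts.*

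*Proof.* Part (a) is soundness of d-separation, together with the fact that $X_j^*$ is constant on $\{R_j=0\}$.

For (b), each required inequality says that a polynomial in the kernels is nonzero. It therefore suffices to satisfy them one at a time, using kernels that ignore all types except that of $X_j$.

Meek's theorem gives kernels of $\mathcal D$ for which some slot of $k$ depends on this type. Exchanging the two values of indicators moves the dependence to the prescribed slot. It remains to ensure that children of the proxy use $X_j$ only when $R_j=1$. There are three cases.

- If $j\in\mathrm{pa}(k)$ and $h_j=0$, apply the argument to the smaller DAG in the definition of a concealed pair. Its kernels are allowed by $\mathcal G$.
- If $j\in\mathrm{pa}(k)$ and $h_j=1$, kernel rows with $R_j=0$ do not affect the slot. Make those rows equal for the two types.
- If $j\notin\mathrm{pa}(k)$, change the type-0 kernels into the type-1 kernels one row at a time. Some change alters the slot. Take the kernels just before and after it as the two types. If that row has $R_j=0$, exchange the values of $R_j$, which preserves the dependence. ∎

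## B Proofs

### B.1 Theorem 1

Self-censoring and colluders are known obstructions (Bhattacharya et al., 2019; Nabi et al., 2020). Take independent variables and let all other edges be inactive. With self-censoring, the observed law determines only the products $p(x_k)\pi_k(x_k)$. With a colluder, it determines only the average over $x_j$ of $\pi_k(x_j,R_j=0)$.

Now suppose that neither is present. We first check that Algorithm 1 uses only quantities it has already computed.

The propensity $\pi_m^B$, with $B\subseteq\mathrm{pa}(m)$, is set at the end of the visit to $N=B\cup\{m\}$. This visit ends before the visit to $S$ begins whenever two conditions hold: the least element of $N\triangle S$ lies in $S$, and $N$ has a larger element. This follows from the decreasing order in step 2.

Step 1 needs the following sets $N$:

- $(T\cap\mathrm{pa}(k))\cup\{k\}$, when $T\not\subseteq\mathrm{pa}(k)$;
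- $(S\cap\mathrm{pa}(m))\cup\{m\}$, when $m\in\mathrm{ch}(k)$ and $S\not\subseteq\mathrm{pa}(m)$;
- $(T\cap\mathrm{pa}(m))\cup\{m\}$, when $m\in\mathrm{ch}(k)$.

Each satisfies both conditions. Step 3 needs only visits completed in step 2.

All computed masses and odds are positive, and $\sum_{x_S}q_S=P_S$ by construction. This proves (a).

Let $q$ be a full law of $\mathcal H$. Passing from $T$ to $S$ changes only the factors of $k$ and its children. With the true quantities in $w_S$, we therefore have
$$
\frac{q_S}{w_S}=(o_k^T)^{\mathbb I[T\subseteq\mathrm{pa}(k)]}\prod_{m:\,S\subseteq\mathrm{pa}(m)}\pi_m^S .
$$
The right side is free of $x_S$, because there is no self-censoring and no colluder. Summing over $x_S$ shows that it equals $\theta_S$. By induction along the algorithm, steps 1 and 3 return the true quantities. Thus $\Phi$ recovers $q$, which proves identification and (b).

The positive full laws of $\mathcal H$ form a manifold of dimension $\prod_kd_k-1+\sum_kn_k$. The observation map has the smooth left inverse $\Phi$ on this manifold, so it is an embedding. Its image is relatively closed by (b). This proves (c). ∎

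### B.2 Theorem 2(a)

We use the backward construction of Robins (1997), started at a stopping time.

By (C1), a mechanism of $\mathcal G$ factorizes as $\prod_k\mu(r_k\mid r_{\mathrm{pa}(k)},x)$. By Lemma 1(a), its factors are allowed by $\mathcal H$ except for dependence due to concealed pairs. If there are none, we are done.

Otherwise, by (C2), we can renumber $V$ so that $A=\{1,\dots,t\}$ and $\mathrm{pa}(a)=\{1,\dots,a-1\}$ for $a\in A$. Define
$$
\tau(r)=\max_{(j,k)\text{ concealed}}\{r_j\,j+(1-r_j)\,k\}.
$$
Whether $\tau\le m$ is determined by $r_1,\dots,r_m$. The histories $h=(r_1,\dots,r_m)$ with $m\le\tau$ thus form a binary tree. Let $Z(h)$ be the set of coordinates missing in $h$. The tree has two properties.

- *At an internal history, $a=m+1$ reads everything outside $Z(h)\cup\{a\}$.* Some concealed pair has $k\ge a$ and either $j\ge a$ or $r_j=0$, so (C4) applies.
- *After a leaf, all true factors are allowed by $\mathcal H$ and are free of $x_{Z(h)}$.* Every concealed pair with $k>m$ has $j\le m$ and $r_j=1$. By (C3), dependence of a later factor on a missing $x_j$, $j\le m$, would require such a pair with $r_j=0$.

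At a leaf $h$, let $\lambda_h(x_{-Z(h)})$ be the true joint mass of $h$ and $X_{-Z(h)}$. At an internal history with next index $a$, define
$$
\pi_a^h=\frac{\sum_{x_a}\lambda_{h1}}{\sum_{x_a}\lambda_{h1}+\lambda_{h0}},
\qquad \lambda_h=\frac{\lambda_{h1}}{\pi_a^h}.
$$
Then $\lambda_h\pi_a^h=\lambda_{h1}$ and $\sum_{x_a}\lambda_h(1-\pi_a^h)=\lambda_{h0}$.

Take $\lambda_\emptyset$ as the target law. Use $\pi_a^h$ at internal histories and the true factors after leaves. Members of $A$ can distinguish these histories, since all their predecessors are parents. By the two properties, this is a positive law of $\mathcal H$.

Induction down the tree shows that this law reproduces every leaf measure. The later factors are unchanged and free of $x_{Z(h)}$, so it also reproduces the observed law. It preserves the law of $X_{V\setminus A}$, which is a margin of the leaf measures. By Theorem 1, it is the law that Algorithm 1 returns. ∎

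### B.3 Theorem 2(b)

By Theorem 1, fitting $\mathcal H$ amounts to finitely many rational equations in the parameters of $\mathcal G$. These hold either identically or only on a null set. We assume that they hold identically and derive (C1)–(C4).

**Targets with at most three points.** Fix a positive mechanism. Induction along Algorithm 1 bounds all ratios $q_S/p$ and all odds above and away from zero, uniformly over positive $p$. Taking limits along a subsequence, every nonnegative $p$ has an explanation in $\mathcal H$ with the same support and with propensities in $(0,1)$.

We use supports of at most three points. We omit normalization and give each point mass one unless stated otherwise. The explanation assigns to each point $y$ a positive measure $q_y$ on response patterns. This measure is *Markov*, meaning that it factorizes along the DAG on $V$. We call $q_y$ *true* on an event if it agrees there with the generating measure. Two rules apply.

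- **Conservation.** At each pattern, points that give the same record have the true total mass. In particular, $q_y$ is true wherever the observed coordinates distinguish $y$ from the other points.
- **Sharing.** Two points have the same value at slot $(k,h)$ if each coordinate where they differ is $k$, is unread by $k$, or is a parent missing in $h$.

If several points share a slot and their total mass is true, the shared value is that of the sum of their true measures. We call it the *pooled* value.

A one-point support shows that every $\mu(\cdot\mid x)$ is Markov. Meek's theorem then gives the first sentence of (C1).

Fix kernels as in Lemma 1(b), and write $\mu=\mu_\emptyset$ and $\mu_j=\mu_{\{j\}}$. Each variable has at least three values, and we may choose their types afresh for each support. Points can therefore differ in a coordinate and still have the same mechanism. Below, "on $B$" refers to the margin of $R_B$.

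**Lemma 2.** *Let $(j,k)$ be concealed, and let $\{j,k\}\subseteq D\subseteq\mathrm{pa}(k)\cup\{k\}$. Take two points $y,z$ that differ exactly on $D$, with mechanisms $\mu,\mu_j$. Then, on $\mathrm{an}(k)$,*
$$q_y=\mu\,(1+\varepsilon\,\math{I}[R_D=0]),$$
*where $\varepsilon$ is a nowhere-zero function of $R_{\mathrm{pa}(k)}$. Adding a third point that differs from both in a coordinate $b\in\mathrm{an}(k)\setminus D$ leaves these margins of $q_y,q_z$ unchanged where $R_b=1$.*

*Proof.* Both measures are true off $\{R_D=0\}$. They share each slot of $k$ with $R_{D\setminus\{k\}}=0$. Its value is the pooled one, which lies strictly between the two true values. On $\mathrm{an}(k)$, the mass at $R_k=0$ is the true mass at $R_k=1$ times the odds of this slot. This gives the formula. With or without the third point, the pooled values can be computed within $\{R_b=1\}$. ∎

**Lemma 3.** *Let $\alpha,\beta,\alpha+\delta,\beta-\delta$ be positive Markov measures on an ancestral set $B$. Let $W\subseteq B$ be such that $B\setminus W$ is ancestral. Suppose that $\delta=0$ on $\{R_a=1\}$, where $a\in B\setminus W$ has no child in $W$. For any value $u$ of $R_{B\setminus W}$, if $\alpha(\cdot\mid u)\ne\beta(\cdot\mid u)$, then $\delta(u,\cdot)=0$.*

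*Proof.* The conditional law of $R_W$ does not depend on $R_a$. It is therefore the same for $\alpha+\delta$ as for $\alpha$, and the same for $\beta-\delta$ as for $\beta$. Thus $\delta(u,\cdot)$ is a multiple of two different probability vectors. ∎

In Steps 1–3, fix a concealed pair $(j,k)$ and put $F=\mathrm{pa}(k)\cup\{k\}$.

**Step 1: the members of $F$ are pairwise adjacent.** Apply Lemma 2 with $D=F$, and call the resulting measure $\nu=\mu(1+\varepsilon\mathbb I[R_F=0])$.

For $b\in F$, compare the odds of $R_b=0$ given its predecessors in $\mathrm{an}(k)$ under $\nu$ and $\mu$. They agree unless all earlier members of $F$ are missing. In that case their ratio is $1+\varepsilon f\ne1$, where $f>0$ is the conditional $\mu$-probability that all later members of $F$ are missing. Both measures are Markov, so every earlier member of $F$ is a parent of $b$. We also see that $\nu$ and $\mu$ differ at the zero slot of $b$.

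**Step 2: $\mathrm{an}(k)=F$.** Write $F=\{a_1<\dots<a_n=k\}$. Suppose that some member has a parent outside $F$. Let $a_i$ be the last such member, with parent $g\notin F$. Then $i<n$.

Add to the two points of Step 1 a point $x$ with mechanism $\mu$. Let it differ from $y$ exactly on $\{g,a_1,\dots,a_i\}$, using values that $z$ does not take.

We work on $\mathrm{an}(k)$. The measure $q_z$ is still true off $\{R_F=0\}$. By Lemma 2 with $b=g$, its zero slot at $k$ is unchanged. So $q_z$ is the same as in Step 1. Conservation now gives
$$q_x=\mu+\delta,\qquad q_y=\nu-\delta,$$
where $\delta$ is supported on $\{R_g=R_{a_1}=\dots=R_{a_i}=0\}$.

Put $W=\{a_{i+1},\dots,a_n\}$. Every ancestor of $k$ outside $W$ is an ancestor of $a_i$, so the complement of $W$ is ancestral. Also, $g$ has no child in $W$. Given $R_{a_1}=\dots=R_{a_i}=0$, the laws of $R_W$ under $\mu$ and $\nu$ differ. Lemma 3 gives $\delta=0$.

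But $x$ and $y$ share the zero slot of $a_i$, at which $\mu$ and $\nu$ differ. This is a contradiction.

**Step 3: (C3).** Suppose that $a\in F$ and that $X_a$ influences some $w\ne a$ not adjacent to $a$. By Steps 1 and 2, $w\notin\mathrm{an}(k)$.

Take two points that differ exactly on $F$, with mechanisms $\mu$ and $\mu_{\{j,a\}}$. These laws differ at every slot of $w$. Apply Lemma 3 on $\mathrm{an}(k)\cup\mathrm{an}(w)$, with $W=\{w\}$. It shows that both explanations are true on this set. This contradicts their sharing of the zero slot of $k$.

**Step 4: (C2).** Suppose that $(j,k)$ and $(j',k')$ are concealed, with $k,k'$ distinct and nonadjacent. By Step 2, neither is an ancestor of the other.

Work on $\mathrm{an}(k)\cup\mathrm{an}(k')$, and set every indicator except $R_k,R_{k'}$ to zero. Each Markov measure then gives a $2\times2$ table of rank one.

Let $y$ have mechanism $\mu$. Let $z$ differ from $y$ exactly on $\{j,k\}$ and have mechanism $\mu_j$. Define $z'$ in the same way from $(j',k')$.

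First use the support $\{y,z\}$. If $\mu$ and $\mu_j$ differed at the zero slot of $k'$, Lemma 3 would make both tables true. That would contradict sharing at the zero slot of $k$. So they agree at the zero slot of $k'$. Symmetrically, $\mu$ and $\mu_{j'}$ agree at the zero slot of $k$.

Now use all three points. The table of $z$ is true where $R_k=1$ and has rank one. It therefore differs from its true table by a multiple of $\mu\mathbb I[R_k=0]$. The same reasoning applies to $z'$. By conservation,
$$q_y=\mu\,(1+\eta\,\mathbb I[R_k=0]+\eta'\,\mathbb I[R_{k'}=0]).$$
Rank one forces $\eta\eta'=0$. If $\eta=0$, then $y$ and $z$ both have their true zero slots at $k$, contrary to sharing. The case $\eta'=0$ is symmetric.

Thus the second members of concealed pairs are pairwise adjacent. If $k$ is the last of them, then $A=\mathrm{an}(k)$, and Steps 1 and 2 give (C2).

**Step 5: (C4).** Fix $j$. It suffices to treat the last $k$ for which $(j,k)$ is concealed. Put $F=\mathrm{an}(k)$. Suppose that $a\in F$ does not read $l\ne a$, and that the exception in (C4) does not apply.

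We use points $x,y,z$ with mechanisms $\mu,\mu,\mu_j$. We also use the following fact about the completely connected set $F$. If two positive measures differ at exactly one pattern, then they differ at every slot along that pattern.

*Case 1: $l\notin F$.* Let $x$ differ from $y$ only at $l$, and let $z$ differ from $y$ exactly on $F$. By (C3) and the choice of $k$, the laws $\mu,\mu_j$ can differ at a slot of $l$ only if $j\in\mathrm{pa}(l)$ and $R_j=1$.

We claim that every slot $(l,h)$ has its true value at all three points. Suppose that some $b\in F$ is not a parent of $l$ or has $h_b=1$. Since $b$ is not a descendant of $l$, we can compute the slot within $\{R_b=1\}$. There $z$ is true, while $x$ and $y$ share the slot and have the same mechanism. The claim follows in this case. If there is no such $b$, all three points share the slot and their true values agree, so the claim follows again.

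On $F\cup\mathrm{an}(l)$, dividing the masses at $R_l=1$ by these slot values removes $R_l$. It follows that, on $F$, the measure $q_x$ is true. Also, $q_y,q_z$ are true off $\{R_F=0\}$ and have the true sum. The proof of Lemma 2 gives $q_y=\mu(1+\varepsilon\mathbb I[R_F=0])$ with $\varepsilon\neq0$. Hence $x$ and $y$ differ at the zero slot of $a$, contrary to sharing.

*Case 2: $l\in F\setminus\{j,k\}$.* Let $x$ differ from $y$ only at $l$, and let $z$ differ from $y$ exactly on $F\setminus\{l\}$. By Lemma 2, within $\{R_l=1\}$ the margins of $q_x,q_y$ on $F$ differ at exactly one pattern, namely $R_{F\setminus\{l\}}=0$.

If $l<a$, they differ at the slot of $a$ along that pattern. If $l>a$, divide by their shared slots at $l$. Their margins on $\mathrm{pa}(l)$ then differ exactly at the all-zero pattern, so their zero slots at $a$ differ. Either conclusion contradicts sharing.

*Case 3: $l\in\{j,k\}$ and $a\ne j$.* Here $a<l$. Let $z$ differ from $y$ exactly on $F\setminus\{a\}$. Let $x$ differ from $y$ exactly on $\{a,l\}$, using a third value at $l$.

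We work on $F$. By Lemma 2, within $\{R_a=1\}$ the measures $q_x,q_y$ differ exactly at $R_{F\setminus\{a\}}=0$.

Within $\{R_a=0\}$ they coincide. Indeed, both are true when $R_l=1$. They share the slots of $l$ and, when $R_l=0$, the slots of all later members of $F$.

So their zero slots at $a$ differ. Since $a$ does not read $l$, this contradicts sharing.

*Case 4: $a=j$ and $l=k\ne j$.* Let $z$ differ from $y$ exactly on $\{j,k\}$. Let $x$ differ from both throughout $F$, and give it a variable mass $t>0$.

The points $y,z$ are true where $R_j=1$ or $R_k=1$. They share all slots of $k$ with $R_j=0$, and these slots take pooled values. Only the zero slot depends on $t$. Its value $c(t)$ is nonconstant.

Put
$$u=\mu(R_{\mathrm{pa}(k)}=0,R_k=1),\qquad v=\mu(R_{\mathrm{pa}(j)}=0,R_j=1),$$
and define $u',v'$ likewise from $\mu_j$. Since $j$ does not read $k$, the points $y,z$ share the zero slot of $j$. Equating its odds gives
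$$\frac{s+u/c(t)}{v}=\frac{s'+u'/c(t)}{v'},$$
where $s,s'$ collect the other histories and do not depend on $t$. Hence $u/v=u'/v'$.

The mechanism used here depends only on the type of $X_j$. Exchanging the two values of $R_k$ therefore gives another mechanism of $\mathcal G$. Repeating the argument gives the same equality with $R_k=0$ in the definitions of $u,u'$. Together, the two equalities say that $\mu$ and $\mu_j$ agree at the zero slot of $k$. This contradicts Lemma 1(b).

The four cases prove (C4).

**Step 6: the rest of (C1).** Suppose that $X_j$ influences $k\ne j$ and that $k$ does not read $j$. Take two points differing only at $j$, with mechanisms $\mu,\mu_j$. They share all slots of $k$, and both are true on $\{R_j=1\}$.

If $k\notin\mathrm{an}(j)$, choose a slot of $k$, with $h_j=1$ if $j\in\mathrm{pa}(k)$. It can be computed within $\{R_j=1\}$, so it is true at both points. The true values differ, a contradiction.

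If $k\in\mathrm{an}(j)$, then (C4) implies that $(j,j)$ is not concealed. The two mechanisms thus agree at all slots of $j$, and the pooled values of these slots are true. Dividing the masses at $R_j=1$ by these values shows that both explanations are true on $\mathrm{an}(j)$. This again contradicts sharing at $k$.

All four conditions hold, which proves Theorem 2(b). ∎

### B.4 Corollary 1

If (C1)–(C4) fail, only a null set of parameters fits $\mathcal H$. Suppose that they hold. If $A$ were nonempty, its first member would have no indicator parents and, by (C4), would read all other variables. Hence $A=\emptyset$. By (C1) and Lemma 1(a), every mechanism of $\mathcal G$ then factorizes according to $\mathcal H$. ∎
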